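# A Short Proof of a Strong Convergence Theorem for Nonexpansive Nonself-Mappings and Inverse-Strongly-Monotone Mappings

Claude

*Autonomous unpublished manuscript*

Iiduka and Takahashi proved that a Halpern-type iteration in a Hilbert space converges strongly to a fixed point of a nonexpansive nonself-mapping which also solves an inverse-strongly-monotone variational inequality, provided that such a point exists and the parameters satisfy certain conditions. We give a short, self-contained proof of their theorem. It works with a weighted mean of the iterates, and needs neither asymptotic regularity nor the demiclosedness principle. With the other hypotheses unchanged, the proof requires only that the step sizes converge, in place of bounded variation. A supplementary argument removes this requirement too.

*Keywords:* Halpern iteration, weighted mean, nonexpansive nonself-mapping, inverse-strongly-monotone mapping, variational inequality

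*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We call $S:C\to H$ *nonexpansive* when $\|Su-Sv\|\le\|u-v\|$ for $u,v\in C$, and write $F(S)$ for its fixed point set. Given $\alpha>0$, we call $A:C\to H$ *$\alpha$-inverse-strongly-monotone* when

$$\langle u-v,Au-Av\rangle\ge\alpha\|Au-Av\|^2\qquad(u,v\in C).$$

The *variational inequality* for $A$ has the solution set

$$VI(C,A)=\{u\in C:\langle v-u,Au\rangle\ge0\text{ for all }v\in C\}.$$

For such $S$ and $A$, Iiduka and Takahashi [7] studied the iteration

$$x_1=x\in C,\qquad x_{n+1}=P_C\bigl(\alpha_nx+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n)\bigr).\tag{1}$$

It is of Halpern's type [6], and the numbers $\alpha_n\in[0,1)$ satisfy Wittmann's conditions [11]:

$$\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty.\tag{2}$$

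Their main result [7, Theorem 3.2] states that $x_n\to P_Fx$ if $F=F(S)\cap VI(C,A)$ is nonempty, $\lambda_n\in[a,b]\subset(0,2\alpha)$ and $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$.

General theorems for sequences of nonexpansive mappings were later given by Aoyama, Kimura, Takahashi and Toyoda [1] and by Chancelier [5]. The shortest route known to us is that of [5, Theorem 20 and Remark 21], written for self-mappings; see also the direct proof by May [8]. Once the results they quote are written out, these proofs share one plan. A first recursive inequality gives $\|x_{n+1}-x_n\|\to0$, so that the iterates are approximate fixed points. Opial's condition, the demiclosedness principle or the convergence of an implicit scheme then gives $\limsup_n\langle x-z,x_n-z\rangle\le0$, where $z=P_Fx$. A second recursive inequality gives convergence.

In this paper, we work instead with the means

$$w_1=x,\qquad w_{n+1}=(1-\alpha_n)w_n+\alpha_nx_{n+1}.\tag{3}$$

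A direct induction gives $\|x_n-z\|^2\le2\langle x-z,w_n-z\rangle$, so only the weak cluster points of $\{w_n\}$ matter. We identify them by applying one scalar lemma, once, to an affine function of $w_n$. There is no estimate of $\|x_{n+1}-x_n\|$ or of a fixed point residual of $x_n$. Nor do we use Opial's condition, demiclosedness, maximal monotonicity, Banach limits or an implicit scheme.

Several ingredients are borrowed. Averaging a difference of squared distances to produce a fixed point is a device from nonlinear ergodic theory; see Baillon [2], Brézis and Browder [4] and Takahashi [10]. Our scalar lemma reduces by a substitution to a well-known one; see Xu [12]. The last paragraph of the proof of Theorem 3.2 is the usual argument for fixed points of a composition [3, Proposition 2.10]. That argument and the passage to a limiting step size were applied to this problem in [5]. Our contribution is to connect these ingredients through the means (3).

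## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. For $u\in H$, the projection $P_Cu$ is the only point of $C$ such that

$$\langle u-P_Cu,\,v-P_Cu\rangle\le0\qquad(v\in C).\tag{4}$$

Hence $VI(C,A)=F(P_C(I-\lambda A))$ for each $\lambda>0$. From (4) and the definition of inverse strong monotonicity, respectively, one obtains the familiar inequalities

$$\|P_Cu-P_Cv\|^2\le\|u-v\|^2-\|(u-v)-(P_Cu-P_Cv)\|^2\qquad(u,v\in H),\tag{5}$$

$$\|(I-\lambda A)u-(I-\lambda A)v\|^2\le\|u-v\|^2-\lambda(2\alpha-\lambda)\|Au-Av\|^2\qquad(u,v\in C).\tag{6}$$

Thus, if $R=P_C$, or $R=I-\lambda A$ with $0<\lambda<2\alpha$, then $R$ is nonexpansive and

$$\|Ru-Rv\|=\|u-v\|\quad\Longrightarrow\quad Ru-Rv=u-v.\tag{7}$$

A nonexpansive mapping of $C$ into $H$ has a closed convex fixed point set. In particular, $F(S)\cap VI(C,A)$ is closed and convex.

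## 3. Strong Convergence Theorem

We begin with a lemma which says that averaging as in (3) removes differences of a bounded sequence.

**Lemma 3.1.** *Assume that $\{\alpha_n\}\subset[0,1)$ satisfies (2). Let $\{t_n\}$, $\{c_n\}$ and $\{\delta_n\}$ be real sequences such that $\{c_n\}$ is bounded, $\delta_n\to0$ and*

$$t_{n+1}\le(1-\alpha_n)t_n+\alpha_n(c_n-c_{n+1}+\delta_n)\qquad(n\ge1).$$

*Then $\limsup_nt_n\le0$.*

**Proof.** With $M=\sup_n|c_n|$ and $s_n=t_n+\alpha_nc_n$, the hypothesis gives

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n(\alpha_nc_n+\delta_n)+M|\alpha_{n+1}-\alpha_n|.$$

Given $\varepsilon>0$, choose $m$ so that $M\sum_{k\ge m}|\alpha_{k+1}-\alpha_k|\le\varepsilon$ and $\alpha_nc_n+\delta_n\le\varepsilon$ for $n\ge m$. By induction,

$$s_n\le\varepsilon+|s_m|\prod_{k=m}^{n-1}(1-\alpha_k)+M\sum_{k=m}^{n-1}|\alpha_{k+1}-\alpha_k|\qquad(n\ge m).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Hence $\limsup_nt_n=\limsup_ns_n\le2\varepsilon$. □

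Since $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$ implies that $\{\lambda_n\}$ converges, the next theorem contains [7, Theorem 3.2].

**Theorem 3.2.** *Let $A:C\to H$ be $\alpha$-inverse-strongly-monotone and $S:C\to H$ nonexpansive, with $F=F(S)\cap VI(C,A)\ne\emptyset$. Assume that $\{\alpha_n\}\subset[0,1)$ satisfies (2) and that $\{\lambda_n\}$ is a convergent sequence in $[a,b]$, where $0<a<b<2\alpha$. Then, for each $x\in C$, the sequence (1) converges strongly to $P_Fx$.*

**Proof.** Write $z=P_Fx$, $\lambda=\lim_n\lambda_n$ and $y_n=P_C(x_n-\lambda_nAx_n)$. The mappings $S$ and $P_C(I-\lambda_nA)$ are nonexpansive and fix $z$, so $\|Sy_n-z\|\le\|y_n-z\|\le\|x_n-z\|$. Hence

$$\|x_{n+1}-z\|\le\alpha_n\|x-z\|+(1-\alpha_n)\|x_n-z\|,$$

and $x_n$, $y_n$, $Sy_n$ all stay within distance $\|x-z\|$ of $z$. By (4),

$$\begin{aligned}2\|x_{n+1}-z\|^2&\le2\langle\alpha_n(x-z)+(1-\alpha_n)(Sy_n-z),\,x_{n+1}-z\rangle\\&\le2\alpha_n\langle x-z,x_{n+1}-z\rangle+(1-\alpha_n)\|x_n-z\|^2+\|x_{n+1}-z\|^2.\end{aligned}$$

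Subtract the last term from both sides. With $w_n$ as in (3), induction gives

$$\|x_n-z\|^2\le2\langle x-z,w_n-z\rangle\qquad(n\ge1).\tag{8}$$

The sequence $\{w_n\}$ is bounded and lies in $C$. Choose a subsequence such that $\|x_{n_i}-z\|\to\limsup_n\|x_n-z\|$ and $w_{n_i}\rightharpoonup w\in C$. It suffices to prove that $w\in F$, for then (8) and (4), applied to $P_F$, give

$$\limsup_{n\to\infty}\|x_n-z\|^2\le2\langle x-z,w-z\rangle\le0.$$

Put $y=P_C(w-\lambda Aw)$ and $v=P_CSy$. We first show that $v=w$. By nonexpansiveness,

$$\begin{aligned}\|x_{n+1}-v\|&\le\alpha_n\|x-Sy_n\|+\|y_n-y\|\\&\le\alpha_n\|x-Sy_n\|+|\lambda_n-\lambda|\|Aw\|+\|x_n-w\|.\end{aligned}\tag{9}$$

Thus $\|x_{n+1}-v\|^2\le c_n+\delta_n$, where $c_n=\|x_n-w\|^2$ is bounded and $\delta_n\to0$. The function

$$h(u)=\|u-v\|^2-\|u-w\|^2=\|w-v\|^2+2\langle u-w,w-v\rangle$$

is affine and weakly continuous. Therefore

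$$h(w_{n+1})=(1-\alpha_n)h(w_n)+\alpha_nh(x_{n+1})\le(1-\alpha_n)h(w_n)+\alpha_n(c_n-c_{n+1}+\delta_n).$$

Lemma 3.1 yields $\|w-v\|^2=\lim_ih(w_{n_i})\le0$, so $v=w$.

Since $w=P_CSy$, we now have

$$\|w-z\|\le\|Sy-z\|\le\|y-z\|\le\|(I-\lambda A)w-(I-\lambda A)z\|\le\|w-z\|,$$

and equality holds throughout. By (7), the last two equalities give $y-z=w-z$, and the first gives $w-z=Sy-z$. Hence $w=P_C(w-\lambda Aw)$ and $w=Sw$, that is, $w\in F$. □

## 4. Applications

The proof above never compares the mappings used at two consecutive steps. This allows a further application of Lemma 3.1, in which the step sizes vary freely in $[a,b]$. The corresponding results in [5, 7, 8] all restrict the differences $\lambda_{n+1}-\lambda_n$.

**Theorem 4.1.** *Let $A:C\to H$ be $\alpha$-inverse-strongly-monotone and $S:C\to H$ nonexpansive, with $F=F(S)\cap VI(C,A)\ne\emptyset$. Assume that $\{\alpha_n\}\subset[0,1)$ satisfies (2), and let $\{\lambda_n\}$ be any sequence in $[a,b]$, where $0<a<b<2\alpha$. Then, for each $x\in C$, the sequence (1) converges strongly to $P_Fx$.*

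**Proof.** Follow the proof of Theorem 3.2, now with $\lambda=a$. The convergence of $\{\lambda_n\}$ was used only to show that $v=w$, so only this needs a new argument. Put $r_n=\|x_n-y_n\|$ and $d_n=\|x_n-z\|^2$. By (4), the point

$$y_n+\frac a{\lambda_n}(x_n-\lambda_nAx_n-y_n)=(I-aA)x_n+\Bigl(1-\frac a{\lambda_n}\Bigr)(y_n-x_n)$$

has projection $y_n$; this is the usual resolvent identity. Hence $\|y_n-y\|\le\|x_n-w\|+r_n$. Insert this in the first line of (9) and square. By boundedness, there is $K>0$ such that

$$h(x_{n+1})\le c_n-c_{n+1}+K(r_n+\alpha_n)\qquad(n\ge1).\tag{10}$$

Next, put $e_n=\lambda_n(Ax_n-Az)$ and $\kappa=\frac12\min\{1,(2\alpha-b)/b\}$. From (5) and (6),

$$\|y_n-z\|^2\le d_n-\frac{2\alpha-\lambda_n}{\lambda_n}\|e_n\|^2-\|x_n-y_n-e_n\|^2\le d_n-\kappa r_n^2.$$

Convexity of the squared norm gives $d_{n+1}\le\alpha_nd_1+\|y_n-z\|^2$, and so

$$\kappa r_n^2\le d_n-d_{n+1}+\alpha_nd_1.\tag{11}$$

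Fix $\varepsilon>0$ and let $L=K^2/(4\kappa\varepsilon)$, so that $Kr_n\le\varepsilon+L\kappa r_n^2$. By (10) and (11),

$$h(x_{n+1})-\varepsilon\le(c_n+Ld_n)-(c_{n+1}+Ld_{n+1})+(K+Ld_1)\alpha_n.$$

Lemma 3.1, applied to $t_n=h(w_n)-\varepsilon$ and the bounded sequence $\{c_n+Ld_n\}$, gives $\|w-v\|^2=\lim_ih(w_{n_i})\le\varepsilon$. Letting $\varepsilon\to0$, we obtain $v=w$. □

The variation condition on the step sizes can therefore be dropped from the applications in [7]. We record the case of [7, Theorem 4.1]. For $0\le k<1$, a mapping $T:C\to C$ is *$k$-strictly pseudocontractive* when

$$\|Tu-Tv\|^2\le\|u-v\|^2+k\|(I-T)u-(I-T)v\|^2\qquad(u,v\in C).$$

**Corollary 4.2.** *Let $T:C\to C$ be $k$-strictly pseudocontractive and $S:C\to H$ nonexpansive, with $F(S)\cap F(T)\ne\emptyset$. Assume that $\{\alpha_n\}\subset[0,1)$ satisfies (2) and that $\lambda_n\in[a,b]$, where $0<a<b<1-k$. Then the sequence*

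$$x_1=x\in C,\qquad x_{n+1}=P_C\bigl(\alpha_nx+(1-\alpha_n)S((1-\lambda_n)x_n+\lambda_nTx_n)\bigr)$$

*converges strongly to $P_{F(S)\cap F(T)}x$.*

**Proof.** As in [7], take $A=I-T$. Expanding the defining inequality shows that $A$ is $(1-k)/2$-inverse-strongly-monotone. Testing the variational inequality at $u$ with the point $Tu$ shows that $VI(C,A)=F(T)$. Finally, $x_n-\lambda_nAx_n=(1-\lambda_n)x_n+\lambda_nTx_n$ lies in $C$, so Theorem 4.1 applies. □

**Note.** The variation condition on $\{\alpha_n\}$, in contrast, cannot simply be deleted. This is known for Halpern's iteration; cf. Suzuki [9]. For example, take $H=C=\mathbf R$, $A=0$, $S=-I$ and $x=1$, with $\alpha_n=0$ for odd $n$ and $\alpha_n=1/n$ for even $n$. The first two conditions in (2) hold, but $x_n=(-1)^{n+1}$.
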